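# The Gain of Adaptivity in Capturing Ridge Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f(x)=g(a\cdot x)$ on $[0,1]^N$, where $g\in C^s$, $s>1$, and $a$ is a probability vector of bounded $\ell_q$ norm, $q<1$. The known deterministic algorithms recover $f$ from $n$ point values with error of order $n^{-s}+(L/n)^{1/q-1}$, where $L\approx\ln(N/n)$. We show that this is not optimal. Asking the questions in $r$ rounds replaces $L$ by $L/\ln r$, and this is the exact order for all $r$ from a constant up to any fixed power of $L$. In particular, a small fixed accuracy costs $\ln N/\ln\ln N$ queries, up to constants, and the sampling errors can fall below the entropy numbers by an unbounded factor. The same law holds for the recovery of nonnegative vectors from linear measurements.

## 1 Capturing ridge functions by queries

The course notes [1] study two models for a function of a very large number $N$ of variables. In the first, the function depends on a few unknown coordinates, and adaptive questioning is shown to save queries. In the second, it is a ridge function
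$$f(x)=g(a\cdot x),\qquad x\in\Omega:=[0,1]^N,$$
whose direction $a$ is nonnegative and compressible. The algorithm for this model reads $g$ on the diagonal of $\Omega$, locates a point where $g'\ne0$, and there applies a fixed compressed sensing matrix to $a$. The matrix brings a factor $\ln N$ into the number of queries. The notes end by remarking that the result cannot be improved.

We ask what adaptivity is worth in the second model. *Once the profile has been dealt with, does it help to keep looking at the answers, and how much does each further round of questions gain?*

Compressed sensing suggests that nothing is gained, because deterministic adaptivity is useless on an $\ell_q$ ball. However, that fact depends on the symmetry of the ball. The sign condition on $a$, which serves in [1] to give access to $g$, turns out to change the answer.

## 2 Model classes and their optimal errors

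**The classes:** Fix $s>1$, $0<q<1$ and $M>1$, and put $\alpha:=1/q-1$. Let
$$\Sigma:=\Big\{a\in\mathbb R^N:\ a\ge0,\ \sum_j a_j=1,\ \|a\|_q\le M\Big\}.$$
We also allow $a$ to satisfy this model only approximately. For $0\le\delta\le1$, let $\Sigma_\delta$ consist of the vectors with coordinate sum one whose $\ell_1$ distance to $\Sigma$ is at most $\delta$. We set
$$\mathcal F_\delta:=\{g(a\cdot x):\ a\in\Sigma_\delta,\ \|g\|_{C^s[-\delta,1+\delta]}\le1\},\qquad \mathcal F:=\mathcal F_0 .$$
With $\ell:=\lceil s\rceil-1$, the $C^s$ norm is the largest of the uniform norms of $g,\dots,g^{(\ell)}$ and the Hölder constant of order $s-\ell$ of $g^{(\ell)}$. Thus $\mathcal F$ is the class of [1, §7], normalized in $C^s$.

**Rounds:** All algorithms are deterministic and receive exact values. In each round an algorithm asks a batch of questions, which may depend on the answers from earlier rounds. Let $E_{n,r}$ be the smallest worst case error in $C(\Omega)$ among algorithms that use at most $n$ point values and $r$ rounds, whatever answers they receive. Unlimited adaptivity gives $E_n:=E_{n,n}$.

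We write
$$L:=2+\ln(N/n),\qquad \lambda(t):=\min\Big\{1,\frac{L}{n\ln(2t)}\Big\},\quad t\ge1. \tag{2.1}$$
Constants $c,C>0$ may depend on $s,q,M$, but never on $n,N,r,\delta$. Any further dependence is shown by a subscript.

**Theorem 2.1** *Let $1\le n\le N/4$.*

*(i) There is an $r_0=r_0(s)$ such that, if $r\ge r_0$, $\epsilon:=\lambda(\min\{r,L\})^\alpha$ and $0\le\delta\le\epsilon$, then*
$$E_{n,r}(\mathcal F_\delta)\le C\,(n^{-s}+\epsilon).$$

*(ii) For every $r\ge1$,*
$$E_{n,r}(\mathcal F)\ge c\,(n^{-s}+n^{-\alpha}+\lambda(r)^\alpha).$$

*(iii) If $A\ge0$ and $L^{-A}\lambda(L)^\alpha\le\delta\le1$, then*
$$E_n(\mathcal F_\delta)\ge c_A\,(n^{-s}+\lambda(L)^\alpha).$$

For each fixed $A$, this determines three exact orders. First, for all $n\le N/4$,
$$E_{n,r}(\mathcal F)\asymp n^{-s}+\min\Big\{1,\frac{L}{n\ln r}\Big\}^{\alpha},\qquad r_0\le r\le L^A. \tag{2.2}$$
Second, with unlimited adaptivity and $N$ large,
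$$E_n(\mathcal F)\asymp n^{-s}+\min\Big\{1,\frac{\ln N}{n\ln\ln N}\Big\}^{\alpha},\qquad n\le(\ln N)^A. \tag{2.3}$$
Third, with unlimited adaptivity and for all $n\le N/4$,
$$E_n(\mathcal F_\delta)\asymp n^{-s}+\lambda(L)^\alpha,\qquad L^{-A}\lambda(L)^\alpha\le\delta\le\lambda(L)^\alpha . \tag{2.4}$$

One case is not settled. For the exact class $\mathcal F$, when both $n$ and $r$ exceed every power of $L$, the bounds (i) and (ii) need not match. By (iii), an algorithm that improved the order in (i) would lose its advantage under perturbations of $a$ much smaller than the bound in (i).

**Earlier work:** Cohen, Daubechies, DeVore, Kerkyacharian and Picard [2] developed the algorithm of [1] and obtained $E_n(\mathcal F)\le C(n^{-s}+\lambda(1)^\alpha)$. This is the best previous deterministic bound known to us. Doerr and Mayer [3] showed that the problem becomes far harder without the sign condition. Mayer, Ullrich and Vybíral [4] compared sampling and entropy numbers for ridge functions on a ball.

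For the whole $\ell_q$ ball, $q\le1$, the best $\ell_p$ error from $n$ deterministic linear measurements, adaptive or not, has order $\lambda(1)^{1/q-1/p}$ when $q<p\le2$. This goes back to Kashin, Garnaev and Gluskin; see [5] for the full range. Novak [6] gave nonsymmetric convex sets on which adaptivity helps. For *randomized* algorithms, Indyk, Price and Woodruff [7] showed that $O(k\log\log(N/k))$ adaptive measurements suffice for $k$-sparse recovery. Their guarantee holds with high probability for each input, whereas ours holds for all inputs at once.

We borrow several devices. Locating a coordinate from a ratio of two measurements is used in [7]. Searching a tree of cells for large masses is familiar from [9], and our screening step is a form of two-stage group testing [10]. Volume arguments for non-adaptive sparse recovery appear in [5, 11], and information arguments for adaptive recovery in [8]. The passage from point values to linear measurements comes from [1, 2].

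## 3 Recovering nonnegative vectors in high dimension

Most of the work concerns a linear problem. For $U\subset\mathbb R^N$, let $e_{n,r}(U)_p$ be the smallest worst case $\ell_p$ error in recovering $a\in U$ from $n$ measurements $a\cdot x$, $x\in\mathbb R^N$, taken in $r$ rounds. Our main example is
$$U_q^+:=\{a\in\mathbb R^N:\ a\ge0,\ \|a\|_q\le1\}.$$
In Sections 3–6 we allow $0<q\le1$ and $1\le p\le\infty$, with $p>q$. In the linear problem we assume $n\le N/2$.

### 3.1 One dominant coordinate

The mechanism is easiest to see for a probability vector with one coordinate $a_j\ge2/3$, whose position we want to find.

Suppose we know an interval $I$ containing $j$. Cut it into $K$ nearly equal blocks, numbered $0,\dots,K-1$. Two measurements give the mean block number under the weights $a_i$, $i\in I$. We round this mean to guess the block of $j$, and check the guess by measuring the mass of that block. If the guess is wrong, we find the right block by bisection.

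A wrong guess requires that $I$ have mass at least $1/(3K)$ outside the right block. That mass is then discarded and cannot mislead us again. Since only mass $1/3$ is available, there are at most $K$ wrong guesses. The total number of measurements is at most
$$3\lceil\log_KN\rceil+K\lceil\log_2K\rceil ,$$
which is $O(\ln N/\ln\ln N)$ for $K\approx\sqrt{\ln N}$.

## 4 The general case of $k$ large coordinates

Fix integers $1\le k\le N$ and $K\ge2$ and a threshold $\tau>0$. We consider real vectors, not necessarily nonnegative, that satisfy
$$\sum_j\min\{|a_j|,\tau\}\le k\tau. \tag{4.1}$$
By scaling, we describe the algorithm for $\tau=1$. For an index set $I$, write
$$\mu(I):=\sum_{j\in I}a_j,\qquad \nu(I):=\sum_{j\in I}|a_j|.$$
One measurement gives $\mu(I)$. By (4.1), every collection of disjoint sets satisfies
$$\sum_I\min\{\nu(I),1\}\le k. \tag{4.2}$$

Put
$$J:=K^3,\qquad d:=\max\Big\{1,\Big\lceil\frac{\ln(N/k)}{J\ln K}\Big\rceil\Big\},\qquad B:=K^d,\qquad D:=\lceil\log_2B\rceil .$$
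Append zeros to $a$ so that it has $kB^J$ coordinates. For $i=0,\dots,J$, partition the indices into consecutive *cells of level $i$*, each of length $B^{J-i}$. There are $k$ cells of level $0$, each cell of level $i<J$ has $B$ children, and the cells of level $J$ are single indices.

To save rounds, we replace bisection by a non-adaptive step. It uses the following property, which is proved in Section 5.

**Screening Property:** *Let $\kappa\ge1$ be an integer and $\#(\mathcal U)\le\kappa B$. There are $D$ partitions of $\mathcal U$, each into $128\kappa$ possibly empty buckets, with the following property. If at most $2\kappa$ buckets are marked in each partition, then fewer than $128\kappa$ elements lie in a marked bucket in at least $D/2$ of the partitions.*

Let $\mathcal U$ be such a collection of disjoint cells. A *screening of order $\kappa$* measures $\mu$ on the union of the cells in each bucket, and marks the buckets with $\mu\ge1/2$. It returns the list of cells that lie in at least $D/2$ marked buckets. This takes one round and $128\kappa D$ measurements. The cells of a marked bucket contribute at least $1/2$ to $\sum\min\{\nu(I),1\}$. Hence
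$$\sum_{I\in\mathcal U}\min\{\nu(I),1\}\le\kappa\quad\Longrightarrow\quad\text{the list has fewer than }128\kappa\text{ entries}. \tag{4.3}$$

**The algorithm:** We first measure $\mu$ on the cells of level $0$. Those with $\mu\ge1$ become *active* and the others are discarded. Active cells will always have a known mass $\mu\ge1$, so there are at most $k$ at any level. We pass from level $i$ to level $i+1$ in four steps.

1. *Guess.* Label the children $I_c$ of each active cell $I$ by $c\in\{0,\dots,K-1\}^d$. Measure $y_\ell:=\sum_c c_\ell\,\mu(I_c)$ for $\ell=1,\dots,d$. Let $c^*$ be a label nearest to $y/\mu(I)$ in each coordinate.

2. *Check.* Measure $\mu(I_{c^*})$. If $\mu(I\setminus I_{c^*})<1$, call $I$ *settled* and discard the set $I\setminus I_{c^*}$. In that case, make $I_{c^*}$ active if its mass is at least one, and discard it otherwise.

3. *Screen.* Let $\mathcal U_i$ be the collection of all children of unsettled active cells. If it is empty, go to the next level. If there are at most $\kappa:=\lfloor k/K\rfloor$ unsettled cells, screen $\mathcal U_i$ with order $\kappa$. If there are more, or if this screening returns $128\kappa$ or more entries, perform a *full screening*, of order $k$, and use its list instead.

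4. *Confirm.* Measure $\mu$ on each listed cell. The listed cells with $\mu\ge1$ become active. Every other member of $\mathcal U_i$ is discarded.

Each level takes at most five rounds. At the end, the active cells form a set $S$ of indices on which $a$ is known. We return $\hat a:=a\chi_S$.

The next lemma shows that unsettled cells are rare. Let
$$w_i:=\sum_{I\in\mathcal U_i}\min\{\nu(I),1\}.$$

**Lemma 4.1** *We have $\sum_{i<J}w_i\le4Kk$, and there are at most $8K^2$ full screenings.*

**Proof:** Put $\theta:=1/(2K)$. Suppose that an active cell $I$ has a child with $\nu(I\setminus I_c)<\theta$. Then
$$|y_\ell-c_\ell\,\mu(I)|\le(K-1)\,\nu(I\setminus I_c)<\tfrac12\le\tfrac12\mu(I)$$
for every $\ell$. So $c^*=c$ and $I$ is settled. An unsettled cell therefore has $\nu(I\setminus I_c)\ge\theta$ for all $c$, and this implies
$$\sum_c\min\{\nu(I_c),\theta\}\ge2\theta. \tag{4.4}$$
Indeed, if some child has $\nu\ge\theta$, it contributes $\theta$ and the others together contribute at least $\theta$. If no child does, the sum equals $\nu(I)\ge1$.

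Let $H_i$ be the sum of $\min\{\nu(I),\theta\}$ over all cells of level $i$. Splitting a cell never decreases this sum. By (4.4), splitting an unsettled cell increases it by at least
$$\frac12\sum_c\min\{\nu(I_c),\theta\}\ge\frac\theta2\sum_c\min\{\nu(I_c),1\}.$$
Thus $H_{i+1}-H_i\ge\theta w_i/2$. Since $H_J\le k$, the first claim follows.

Each unsettled cell contributes at least one to $w_i$. By (4.3), a full screening occurs only when $w_i\ge1$ and $w_i>\lfloor k/K\rfloor$. These conditions give $w_i\ge k/(2K)$, and the second claim follows. $\square$

**Theorem 4.2** *If $a$ satisfies (4.1), the algorithm uses at most $5K^3+1$ rounds and at most*
$$C_0\,k\Big(K^3+\frac{\ln(N/k)}{\ln K}\Big) \tag{4.5}$$
*measurements, with $C_0$ absolute. If $a_-$ denotes the negative part of $a$, then*
$$\sum_{j\notin S}(a_j-\tau)_+\le5\|a_-\|_1,\qquad \|a-\hat a\|_1\le k\tau+6\|a_-\|_1. \tag{4.6}$$
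*In particular, if $a\ge0$, every coordinate larger than $\tau$ is found exactly.*

**Proof:** We take $\tau=1$ and note that $D\le Kd$. At each level, steps 1 and 2 cost at most $k(d+1)$ measurements. The first screening, with confirmation if its list is used, costs at most $128(k/K)(D+1)\le256kd$. By (4.2) and (4.3), a full screening with confirmation costs at most $128k(D+1)\le256kKd$. By Lemma 4.1, the total is at most an absolute multiple of $kdK^3$. This gives (4.5).

The discarded sets partition the complement of $S$. For any index set $I$,
$$\sum_{j\in I}(a_j-1)_+\le\Big(\sum_{j\in I}(a_j)_+-1\Big)_+\le(\mu(I)-1)_++\sum_{j\in I}(a_j)_- . \tag{4.7}$$
The only discarded sets with $\mu\ge1$ are members of some $\mathcal U_i$ that were left off the list. Call these cells *missed*. Let $X_i$ be the total mass of the missed cells in $\mathcal U_i$, and let $Y_i:=\sum_{I\in\mathcal U_i}\mu(I)_-$.

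Consider the screening whose list was used. If an unmarked bucket contains missed cells of total mass $X\ge1$, its cells of negative mass contribute at least $X-1/2\ge X/2$ to $Y_i$. So in each partition, the missed cells in unmarked buckets have total mass at most $2Y_i$. Each missed cell lies in more than $D/2$ unmarked buckets. Summing over the partitions gives $X_i\le4Y_i$.

Cells of negative mass are discarded at once, so $\sum_iY_i\le\|a_-\|_1$. Summing (4.7) over the discarded sets gives the first inequality in (4.6). The second follows from
$$|a_j|\le\min\{|a_j|,1\}+(a_j-1)_++(a_j)_- .\qquad\square$$

If (4.1) fails, we simply stop the algorithm before it exceeds (4.5).

**Choice of parameters:** Given $n$ and $r$, put $t:=\min\{r,L\}$ and
$$K:=\max\{2,\lfloor(t/12)^{1/4}\rfloor\},\qquad k:=\lfloor c_0\,n\ln K/L\rfloor, \tag{4.8}$$
where $c_0<1$ is a small absolute constant. Then $\ln K\asymp\ln(2t)$ and $K^3\ln K\le8L$. The number of rounds is at most $\max\{41,r/2\}$.

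If $k=0$, then $\lambda(t)\ge c$, and all our upper bounds are attained by returning zero. If $k\ge1$, then $k\ge c_0n/(3L)$, so $\ln(N/k)\le(3+\ln(1/c_0))L$. Hence (4.5) is at most
$$C_0c_0\,(11+\ln(1/c_0))\,n\le n/2$$
for $c_0$ small enough. Moreover,
$$1/k\le C\lambda(t). \tag{4.9}$$

**Corollary 4.3** *For $r\ge41$,*
$$e_{n,r}(U_q^+)_p\le C\,\lambda(\min\{r,L\})^{1/q-1/p}.$$

**Proof:** Take $\tau:=k^{-1/q}$. For $a\in U_q^+$ we have $\sum_j\min\{a_j,\tau\}\le\tau^{1-q}=k\tau$, which is (4.1). Theorem 4.2 gives $0\le a_j-\hat a_j\le\min\{a_j,\tau\}$. Therefore $\|a-\hat a\|_p\le\tau^{1-q/p}=k^{1/p-1/q}$, and we apply (4.9). $\square$

## 5 Constructing screening partitions

We now verify the Screening Property. Put $b:=128\kappa$. In each of the $D$ partitions, send each element of $\mathcal U$ to one of the $b$ buckets, uniformly and independently.

Fix a marking of at most $2\kappa$ buckets in each partition. In one partition, a given element falls in a marked bucket with probability at most $1/64$. It does so in at least $D/2$ partitions with probability at most $2^D64^{-D/2}=4^{-D}$. The probability that this happens to each of $b$ given elements is at most $4^{-Db}$.

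There are at most $2^{Db}$ markings. The number of $b$-element subsets of $\mathcal U$ is at most $(e\kappa B/b)^b<2^{Db}$. The probability that the property fails is therefore less than one. We fix partitions for which it holds, and the resulting algorithm is deterministic.

## 6 A lower bound for $r$ rounds

On a symmetric class one obtains lower bounds by answering every question with zero. On $U_q^+$ this may identify the input. Instead, we keep many candidates alive and move each of them slightly toward the others in every round, so that their answers agree. Convex combinations preserve both nonnegativity and all earlier answers.

**Lemma 6.1** *Let $(a^V)_{V\in\mathcal V}$ be a finite nonempty family of nonnegative vectors with $\|a^V\|_q\le R$, and let $\Phi$ be an $m\times N$ matrix. Let $\rho,\theta>0$ satisfy $\rho^q+\theta^q=1$. There are a subfamily $\mathcal V'$ with $\#(\mathcal V')\ge\theta^{m+1}\#(\mathcal V)$ and convex combinations $b^V$, $V\in\mathcal V'$, of the given vectors such that all the $\Phi b^V$ are equal and*
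$$b^V\ge\rho\,a^V,\qquad \|b^V\|_q\le R/\rho .$$

**Proof:** Put $P_V:=(1,\Phi a^V)\in\mathbb R^{m+1}$ and
$$Q:=\Big\{\sum_W t_WP_W:\ t_W\ge0,\ \sum_Wt_W^q\le1\Big\}.$$
This compact set has positive volume in its linear span, whose dimension is at most $m+1$. Subadditivity of $t\mapsto t^q$ gives $\rho P_V+\theta Q\subset Q$. Each of these subsets has at least the fraction $\theta^{m+1}$ of the volume of $Q$. So some point $(w,y)\in Q$ belongs to at least $\theta^{m+1}\#(\mathcal V)$ of them. Let $\mathcal V'$ index those that contain it.

For $V\in\mathcal V'$, write $(w,y)=\rho P_V+\theta\sum_Wt_WP_W$ with $t_W\ge0$ and $\sum t_W^q\le1$, and set
$$b^V:=w^{-1}\Big(\rho\,a^V+\theta\sum_Wt_Wa^W\Big).$$
The first coordinate shows that $b^V$ is a convex combination and that $\rho\le w\le1$. Thus $b^V\ge\rho a^V$. The remaining coordinates give $\Phi b^V=y/w$. Finally, $\|b^V\|_q^q\le w^{-q}(\rho^q+\theta^q)R^q\le(R/\rho)^q$. $\square$

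We also use a standard packing result [12, Lemma 10.12]: for $1\le k<N$, there is a family $\mathcal V$ of $k$-element subsets of $\{1,\dots,N\}$ such that
$$\#(\mathcal V)\ge\Big(\frac N{4k}\Big)^{k/2},\qquad \#(V\cap V')<k/2\quad\text{for }V\ne V'. \tag{6.1}$$

**Theorem 6.2** *For all $r\ge1$,*
$$e_{n,r}(U_q^+)_p\ge c\,\max\{1/n,\lambda(r)\}^{1/q-1/p}.$$

**Proof:** Fix an algorithm. The class contains the cube $[0,(2n)^{-1/q}]^{2n}$, placed on the first $2n$ coordinates. Run the algorithm on the center of this cube. The vectors $h\in[-1,1]^{2n}$ annihilated by the resulting measurements form a polytope. A vertex of this polytope has at least $n$ coordinates equal to $\pm1$. Hence two points of the cube, at $\ell_p$ distance at least $(2n)^{-1/q}n^{1/p}$, give the same answers. This proves
$$e_{n,r}(U_q^+)_p\ge c\,n^{1/p-1/q}. \tag{6.2}$$

If $L<9q^{-1}\ln(20r)$, then $\lambda(r)\le C/n$ and we are done. Otherwise put
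$$k:=\Big\lceil\frac{9n\ln(20r)}{qL}\Big\rceil\le n,\qquad \tau:=(2k)^{-1/q},\qquad \theta^q:=\frac1{20r},\qquad \rho^q:=1-\theta^q .$$
Then $1/k\ge c\lambda(r)$ and $\ln(N/(4k))\ge L/2$. Also $\rho^{qr}\ge0.95$.

Start with the family (6.1) and the vectors $a^V:=\tau\chi_V$. In each round, apply Lemma 6.1 to the measurements requested. Return the common answer, and replace the family by $(b^V)_{V\in\mathcal V'}$. A nonempty round of $m$ questions retains at least the fraction $\theta^{2m}$ of the family. The number of survivors at the end is therefore at least
$$\theta^{2n}\Big(\frac N{4k}\Big)^{k/2}\ge\exp\Big(\frac{kL}4-\frac{2n}q\ln(20r)\Big)>1.$$

Every surviving vector is consistent with all the answers and satisfies
$$a^V\ge0.95^{1/q}\tau\chi_V,\qquad \|a^V\|_q^q\le k\tau^q/0.95\le1 .$$
It follows that $\sum_{j\notin V}(a^V_j)^q<k\tau^q/8$. So fewer than $k/4$ indices outside $V$ have $(a_j^V)^q\ge\tau^q/2$.

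For two survivors $V\ne V'$, we have $\#(V'\setminus V)>k/2$. Thus
$$a_j^{V'}-a_j^V\ge(0.95^{1/q}-0.5^{1/q})\,\tau$$
for more than $k/4$ indices. The algorithm returns the same vector for both inputs, so its error on one of them is at least $c\,k^{1/p-1/q}$. $\square$

Corollary 4.3 and Theorem 6.2 match whenever $41\le r\le L^A$. For example, on the simplex $U_1^+$ the optimal Euclidean error in this range is of order $\min\{1,\sqrt{L/(n\ln r)}\}$.

## 7 A lower bound for unlimited adaptivity

The preceding argument moves the candidates by an amount that adds up over the rounds. If small negative entries are allowed, we can use corrections of mean zero instead. Martingale inequalities then control their sum regardless of the number of rounds. We return to $q<1$ and let $U_{q,\delta}^+$ be the closed $\ell_1$ neighborhood of $U_q^+$ of radius $\delta$.

We use two classical inequalities. Let $1<p\le2$ and $p':=p/(p-1)$. Burkholder's inequality [13] says that the $L_p$ norms of the last term of a finite martingale and of its square function are within a factor $p'$ of each other. Stein's inequality [14] says that, for conditional expectations $\mathbb E_t$ along a filtration and arbitrary random variables $\varphi_t$,
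$$\Big\|\Big(\sum_t|\mathbb E_t\varphi_t|^2\Big)^{1/2}\Big\|_{L_p}\le p'\,\Big\|\Big(\sum_t|\varphi_t|^2\Big)^{1/2}\Big\|_{L_p}.$$
This constant follows by interpolating between the bound $1$ on $L_p(\ell_p)$ and Doob's bound $p'$ on $L_p(\ell_\infty)$.

**Theorem 7.1** *If $A\ge0$ and $\delta\ge L^{-A}\lambda(L)^\alpha$, then*
$$e_{n,n}(U_{q,\delta}^+)_1\ge c_A\,\lambda(L)^\alpha .$$

**Proof:** By (6.2), we may assume that $L$ exceeds any constant depending on $A$. With $C_A'\ge1$ to be chosen, put
$$k:=\lceil C_A'\,n\ln(2L)/L\rceil\le n,\qquad \tau:=k^{-1/q},\qquad B:=\lfloor N/k\rfloor,\qquad R:=2000L^{A+3}.$$
Then $B\ge2^8$ and $L/2\le\ln B\le2L$. Also $k\tau=k^{-\alpha}$ lies between $c_A\lambda(L)^\alpha$ and $\lambda(L)^\alpha$. It suffices to rule out an algorithm with error at most $k\tau/20$.

Take $k$ disjoint blocks of $B$ indices. Let $v\in U_q^+$ have one entry $\tau$ in each block, placed uniformly and independently, and zeros elsewhere.

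*Step 1: the answers.* We construct random vectors $X_0:=v,X_1,\dots,X_n$ and messages $(\xi_t,\hat Z_t)$, $1\le t\le n$. All of these take finitely many values. Let $\mathbb E_t$ denote expectation given the first $t$ messages. These messages will determine answers $y_1,\dots,y_t$, and hence the algorithm's questions $x_1,\dots,x_{t+1}$. We maintain
$$X_t\cdot x_i=y_i,\qquad i\le t. \tag{7.1}$$

At step $t$, put $Y_t:=X_{t-1}\cdot x_t$ and define
$$\bar Y_t:=\mathbb E_{t-1}Y_t,\qquad \sigma_t:=\mathbb E_{t-1}|Y_t-\bar Y_t|,\qquad \xi_t:=\operatorname{sign}(Y_t-\bar Y_t),$$
$$u_t:=\mathbb E_{t-1}\big[\xi_t\,(X_{t-1}-\mathbb E_{t-1}X_{t-1})\big].$$
Then $u_t\cdot x_t=\sigma_t$, and (7.1) gives $u_t\cdot x_i=0$ for $i<t$.

Let $Z_t:=R(Y_t-\bar Y_t)/\sigma_t$, with $Z_t:=0$ if $\sigma_t=0$. Using fresh randomness, round $Z_t$ without bias to an adjacent integer $\hat Z_t$. Set
$$X_t:=X_{t-1}+R^{-1}(\hat Z_t-Z_t)\,u_t,\qquad y_t:=\bar Y_t+\sigma_t\hat Z_t/R .$$
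This preserves (7.1). Thus the algorithm receives exactly the measurements of $X:=X_n$.

We have $\mathbb E_{t-1}|\hat Z_t|\le R+1$. Comparison with the law on $\mathbb Z$ proportional to $e^{-|i|/R}$ shows that each message has conditional Shannon entropy at most $\ln R+C$. The entropy $H$ of all the messages therefore satisfies
$$H\le C_A\,n\ln L. \tag{7.2}$$

*Step 2: $X$ is close to $v$.* The sequence $X_t$ is a martingale for the filtration generated by $v$ and the messages. Hence $\mathbb E_tX_t=\mathbb E_tX$. Put $d_t:=\mathbb E_tX-\mathbb E_{t-1}X$.

The sign $\xi_t$ is determined by $v$ and the earlier messages, and it is also part of the $t$-th message. Using these two facts in turn,
$$u_t=\mathbb E_{t-1}[\xi_t(X-\mathbb E_{t-1}X)]=\mathbb E_{t-1}[\xi_td_t].$$
So each coordinate satisfies $|u_t(j)|\le\mathbb E_{t-1}|d_t(j)|$.

Choose $p$ with $p'=2L$. Since $|\hat Z_t-Z_t|\le1$, we may apply Burkholder's inequality, Stein's inequality, and Burkholder's inequality again, to obtain
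$$
\begin{aligned}
\|X(j)-v(j)\|_{L_p}
&\le\frac{2L}R\Big\|\Big(\sum_tu_t(j)^2\Big)^{1/2}\Big\|_{L_p}\\
&\le\frac{(2L)^2}R\Big\|\Big(\sum_td_t(j)^2\Big)^{1/2}\Big\|_{L_p}
\le\frac{(2L)^3}R\|X(j)\|_{L_p}.
\end{aligned}
$$
The last coefficient is $L^{-A}/250$. Inside the blocks we have $\|v(j)\|_{L_p}=\tau B^{-1/p}\le e\tau/B$, and outside them $v(j)=0$. Writing $X=v+(X-v)$ on the right, absorbing the second term, and summing over $j$, we find
$$\mathbb E\|X-v\|_1\le\tfrac3{250}L^{-A}k\tau .$$
So with probability at least $1/2$,
$$\|X-v\|_1\le L^{-A}k\tau/20\le\delta. \tag{7.3}$$

*Step 3: counting.* On the event (7.3), $X$ belongs to $U_{q,\delta}^+$. The output of the algorithm, which is a function of the messages, is then within $k\tau/10$ of $v$. Two values of $v$ that are this close to the same output differ in at most $k/10$ blocks. There are thus at most $2^kB^{k/10}$ of them.

Let $\pi\ge1/2$ be the probability of (7.3). Conditioning on the messages and on whether (7.3) holds, we bound the entropy of $v$:
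$$k\ln B\le H+\ln2+\pi\Big(k\ln2+\frac k{10}\ln B\Big)+(1-\pi)\,k\ln B .$$
Since $B\ge2^8$, this gives $H\ge(k\ln B)/5\ge kL/10$. For $C_A'>10C_A$, this contradicts (7.2). $\square$

## 8 Recovering ridge functions

We now prove Theorem 2.1.

### 8.1 The algorithm

Put $\beta:=\min\{s-1,1\}$ and
$$J_0:=\lceil(s+1)/\beta\rceil,\qquad r_0:=2J_0+42,\qquad m:=\Big\lfloor\frac n{2(J_0+2)}\Big\rfloor .$$
Choose $K$ and $k$ by (4.8). We may assume $m\ge s+1$ and $k\ge1$, since otherwise the zero function satisfies (i).

Let $\mathbf 1:=(1,\dots,1)$, so that $f(t\mathbf 1)=g(t)$. In the first round we ask for $g(i/m)$, $0\le i\le m$. Piecewise polynomial interpolation gives $\hat g$ with
$$\|g-\hat g\|_{C[0,1]}\le Cm^{-s}. \tag{8.1}$$
The interpolation operator is linear, reproduces constants, and has norm bounded independently of $m$.

**Case 1:** *Consecutive values differ by at most $m^{-s-1}$.* Then $|g-g(0)|\le m^{-s}$ on the grid, and (8.1) gives $|g-g(0)|\le Cm^{-s}$ on $[0,1]$. Since $|g'|\le1$, the constant $g(0)$ approximates $f$ within $Cm^{-s}+\delta$.

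**Case 2:** *Some grid interval has a difference quotient larger than $m^{-s}$ in absolute value.* Divide it into $m$ equal parts, ask for $g$ at the new points, and keep the steepest part. Repeat until $J_0$ rounds have been used in all. The last interval has length $m^{-J_0}$, and its midpoint $t_0$ satisfies
$$|g'(t_0)|\ge m^{-s}-m^{-J_0\beta}\ge m^{-s}/2 .$$
For small $\eta>0$ and $\|z\|_\infty\le1$, the point $t_0\mathbf 1+\eta z$ lies in $\Omega$. Since $\|a\|_1\le2$, Taylor's formula gives
$$\left|\frac{f(t_0\mathbf 1+\eta z)-g(t_0)}{g(t_0+\eta)-g(t_0)}-a\cdot z\right|\le Cm^s\eta^\beta . \tag{8.2}$$
We fix $\eta$ so small that the right side is at most $\epsilon/N$, and ask for $g(t_0)$ and $g(t_0+\eta)$ in one more round. So far we have used at most $n/2$ queries.

Now run the algorithm of Section 4 with
$$\tau:=\max\{M(2/k)^{1/q},\,4\epsilon/k\}.$$
We orthonormalize its questions as they arrive, obtaining $z_1,z_2,\dots$. We estimate each $a\cdot z_i$ by (8.2) and answer the original questions by linearity. This requires no additional rounds.

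If the estimates have errors $\gamma_i$, the algorithm receives the *exact* measurements of
$$a':=a+\sum_i\gamma_iz_i,\qquad \|a'-a\|_1\le N\max_i|\gamma_i|\le\epsilon .$$
The vector $a'$ is within $2\epsilon$ of $\Sigma$. Hence $\|a'_-\|_1\le2\epsilon$ and
$$\sum_j\min\{|a'_j|,\tau\}\le M^q\tau^{1-q}+2\epsilon\le k\tau .$$
Theorem 4.2 and (4.9) therefore give
$$\|a-\hat a\|_1\le k\tau+13\epsilon\le C\epsilon .$$

We return $\hat f(x):=\hat g(T(\hat a\cdot x))$, where $T$ is the nearest point map onto $[0,1]$. Then
$$\|f-\hat f\|_{C(\Omega)}\le\delta+\|a-\hat a\|_1+Cm^{-s}\le C(n^{-s}+\epsilon).$$
We have used at most $n$ queries and at most $J_0+1+\max\{41,r/2\}\le r$ rounds. This proves (i). $\square$

### 8.2 The lower bounds

To obtain the term $n^{-s}$, take $a=(1,0,\dots,0)$ and answer every query with zero. The first coordinates of the queried points miss an open subinterval of $[0,1]$ of length $1/(n+1)$. An admissible bump of height $cn^{-s}$ on that interval cannot be distinguished from its negative.

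For the other terms, put $c_1:=\min\{1,(M^q-1)^{1/q}\}$. For $b\in\mathbb R^{N-1}$, define
$$a(b):=\Big(c_1b,\ 1-c_1\sum_jb_j\Big),\qquad f_b(x):=\tfrac12\,a(b)\cdot x .$$
If $b\in U_q^+$, then $a(b)\in\Sigma$. Since $\|a(b)-a(b')\|_1\le2\|b-b'\|_1$, every $b\in U_{q,\delta/2}^+$ gives $f_b\in\mathcal F_\delta$.

Each point value of $f_b$ is computed from one linear measurement of $b$. Evaluating at the indicators of the sets where $b-b'$ is positive or negative shows that
$$\|f_b-f_{b'}\|_{C(\Omega)}\ge\frac{c_1}4\|b-b'\|_1 .$$
Given a ridge algorithm with error at most $E$ and output $\hat f$, choose any $\hat b\in U_{q,\delta/2}^+$ with $\|f_{\hat b}-\hat f\|_{C(\Omega)}\le E$. Then $\|b-\hat b\|_1\le8E/c_1$. Consequently,
$$E_{n,r}(\mathcal F_\delta)\ge\frac{c_1}8\,e_{n,r}(U_{q,\delta/2}^+)_1,$$
where the right side is taken in dimension $N-1$. This change of dimension alters $L$ and $\lambda$ by bounded factors. Theorem 6.2 now gives (ii). Theorem 7.1 gives (iii), after increasing $A$ to absorb these factors. $\square$

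**Remarks:**

1. For $N/n$ large, the family (6.1) used in Theorem 6.2 with $r=1$ has more than $2^n$ members. Through the map $b\mapsto f_b$, it shows that the entropy numbers satisfy $\epsilon_n(\mathcal F)\ge c\lambda(1)^\alpha$. If also $n\ge L$ and $\alpha\le s$, Theorem 2.1 gives
$$E_n(\mathcal F)\le C(\ln L)^{-\alpha}\,\epsilon_n(\mathcal F).$$
So entropy numbers are not a lower bound for adaptive sampling on this class. The optimality stated at the end of [1] holds for the powers of $n$, but not for the logarithm.

2. We expect that (2.4) also holds for $\delta=0$ and all $n\le N/4$, but have not proved it. It would suffice to carry out a construction like that of Section 7 while keeping $X$ in $U_q^+$.
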